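\documentclass{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{remark}[prop]{Remark}
\newtheorem{example}[prop]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\trace}{\mathrm{trace}}
\newcommand{\dH}{\mathrm{d}_\mathrm{H}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{Concentration in the Quadratic Numerical Range\\ via a Volume Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

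\maketitle

\begin{abstract}
A short and self-contained proof is given for the theorem of Jacob, Vorberg and Wyss that uniformly sampled unit vectors produce points of the quadratic numerical range which concentrate around two values, at a rate governed by the norm of the matrix and the size of its smaller diagonal block. L\'evy's concentration inequality is replaced by the formula for the volume of an ellipsoid. The argument yields explicit constants and improves the dependence of the exponent on the deviation $\eps$ from $\eps^4$ to the optimal order $\eps^2$.
\end{abstract}

\section{Introduction}

The eigenvalues of a matrix $\A\in\C^{n\times n}$ can be localized without computing them. The classical enclosure is the numerical range $W(\A)=\{\langle\A x,x\rangle\mid\norm{x}=1\}$, which is convex and therefore cannot separate one group of eigenvalues from another. The quadratic numerical range (QNR) of Langer and Tretter \cite{LangerTretter} is a finer enclosure. It is attached to a splitting $\C^n=\C^{n_1}\oplus\C^{n_2}$ and collects the eigenvalues of the $2\times2$ compressions $M_{x,y}$ of $\A$ determined by unit vectors $x\in\C^{n_1}$ and $y\in\C^{n_2}$. We refer to \cite{Tretter} for its theory and to \cite{LiechtiTretter} for recent examples in which it has holes.

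An obvious way to draw the QNR is to pick $x$ and $y$ independently and uniformly at random. For the numerical range, Gallay and Serre \cite[Section 8]{GallaySerre} showed that such samples concentrate at the normalized trace when the dimension grows and the norm stays bounded. In \cite{JacobVorbergWyss} Jacob, Vorberg and Wyss designed an algorithm that searches for the boundary of the QNR instead, and they explained the failure of random sampling by the estimate
\begin{equation}\label{eq:JVW}
  \Prob\Big(\dH\big(\sigma(M_{x,y}),\sigma(\E M)\big)>\eps\Big)\leq 32\exp\left(-\beta\frac{\eps^4n_0}{\norm{\A}^4}\right),\qquad \eps>0,
\end{equation}
see \cite[Theorem 5.5]{JacobVorbergWyss}. Here $\A\neq0$, $n_0=\min\{n_1,n_2\}$, $\E M$ is the expected value of $M_{x,y}$, $\dH$ is the Hausdorff distance and $\beta>0$ is an absolute constant. Their proof, the only one known to us, rests on L\'evy's concentration inequality for arbitrary Lipschitz functions on the sphere, which they quote from \cite{MilmanSchechtman}. In addition it uses an integration over the unitary group to find $\E M$, and a resolvent estimate with a Neumann series to pass from matrices to spectra.

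We prove \eqref{eq:JVW} without any of these tools. Every event that has to be excluded says that some Hermitian form is large. The cone over such an event lies in an ellipsoid, so its probability is bounded by a product of semi-axes. This adapts the familiar estimate for a spherical cap in which the cone over the cap is placed inside a ball, see \cite[Lecture 2]{Ball} and \cite{Tkocz}. To pass to the spectrum we evaluate the characteristic polynomial of $M_{x,y}$ at a diagonal entry. No concentration inequality or perturbation theorem is assumed. Under the same hypotheses we obtain \eqref{eq:JVW} with $\beta=1/324$, and also the bound $13\exp\big(-\eps^2n_0/(36\norm{\A}^2)\big)$, in which the power of $\eps$ cannot be lowered.

Section~\ref{sect:QNR} describes the sampling and reduces the problem to the entries of $M_{x,y}$. Section~\ref{sect:concentration} contains the volume comparison and the proof of the theorem, followed by remarks on related inequalities and an example on sharpness.

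A few words on notation: the scalar product $\langle\cdot,\cdot\rangle$ is linear in its first argument, and $\norm{\cdot}$ stands for the Euclidean norm and the associated operator norm. We write $\sigma(T)$ for the spectrum and $T^*$ for the adjoint of a matrix $T$, and $\Re z$, $\Im z$ for the real and imaginary part of $z\in\C$. A random unit vector is called uniformly distributed if its law is the normalized surface measure of the sphere.

\section{The Quadratic Numerical Range and its Random Points}\label{sect:QNR}

Fix $n_1,n_2\geq1$, put $n_0\coloneqq\min\{n_1,n_2\}$ and let
\begin{equation*}
  \A=\begin{bmatrix}A&B\\C&D\end{bmatrix}
\end{equation*}
be a block matrix acting on $\C^{n_1}\oplus\C^{n_2}$.

\begin{defi}
  For unit vectors $x\in\C^{n_1}$ and $y\in\C^{n_2}$ let
  \begin{equation*}
    M_{x,y}\coloneqq\begin{bmatrix}a&b\\c&d\end{bmatrix}\coloneqq
    \begin{bmatrix}\langle Ax,x\rangle&\langle By,x\rangle\\\langle Cx,y\rangle&\langle Dy,y\rangle\end{bmatrix}.
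  \end{equation*}
  The union of all spectra $\sigma(M_{x,y})$ is the \emph{quadratic numerical range} of $\A$.
\end{defi}

From now on $x$ and $y$ are independent and uniformly distributed, so that $a$, $b$, $c$ and $d$ are random variables. The following formula is \cite[Proposition 5.1]{JacobVorbergWyss}, see also \cite[Proposition 8.1]{GallaySerre}. We derive it by the standard symmetry argument.

\begin{prop}\label{prop:mean}
  The expected value $\E M$ of $M_{x,y}$ is the diagonal matrix with entries $\alpha\coloneqq\trace(A)/n_1$ and $\delta\coloneqq\trace(D)/n_2$.
\end{prop}

\begin{proof}
  Changing the sign of a coordinate of $x$ and permuting the coordinates preserve the law of $x$. Hence $\E\,x_j\overline{x_k}=0$ for $j\neq k$ and $\E|x_j|^2=1/n_1$, which gives $\E a=\alpha$. In the same way $\E d=\delta$. Replacing $x$ by $-x$ shows $\E b=\E c=0$.
\end{proof}

\begin{defi}
  The \emph{Hausdorff distance} $\dH(K,L)$ of two nonempty finite sets $K,L\subset\C$ is the least $\rho\geq0$ such that every point of either set lies within distance $\rho$ of a point of the other.
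\end{defi}

\begin{lemma}\label{lem:entries}
  For all unit vectors $x$ and $y$,
  \begin{equation*}
    \dH\big(\sigma(M_{x,y}),\sigma(\E M)\big)\leq\max\{|a-\alpha|,|d-\delta|\}+\sqrt{|bc|}.
  \end{equation*}
\end{lemma}

\begin{proof}
  Number the eigenvalues $\lambda_1,\lambda_2$ of $M_{x,y}$, counted with multiplicity, so that $|\lambda_1-a|\leq|\lambda_2-a|$. The value of the characteristic polynomial at $a$ is $(a-\lambda_1)(a-\lambda_2)=-bc$, and $\lambda_1+\lambda_2=a+d$. Therefore
  \begin{equation*}
    |\lambda_2-d|=|\lambda_1-a|\leq\sqrt{|bc|}.
  \end{equation*}
  Now match $\lambda_1$ with $\alpha$ and $\lambda_2$ with $\delta$, and use the triangle inequality.
\end{proof}

\section{Concentration by Comparison of Volumes}\label{sect:concentration}

It remains to show that $a-\alpha$, $d-\delta$, $b$ and $c$ are small with high probability. One lemma serves for all four.

\begin{lemma}\label{lem:volume}
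  Let $u$ be a uniformly distributed unit vector in $\C^m$ and let $H\in\C^{m\times m}$ be Hermitian with $\norm{H}\leq\frac12$. Then for every $r\in\R$
  \begin{equation*}
    \Prob\big(\langle Hu,u\rangle>r\big)\leq\exp\big(\trace(H+H^2)-mr\big).
  \end{equation*}
\end{lemma}

\begin{proof}
  Let $\Omega$ be the set of unit vectors $u$ with $\langle Hu,u\rangle>r$. We may assume $r<1$, since otherwise $\Omega$ is empty. By polar coordinates, $\Prob(\Omega)$ is the volume of the cone $\{tu\mid 0\leq t\leq1,\ u\in\Omega\}$ divided by the volume of the unit ball. Every point $z=tu$ of the cone satisfies
  \begin{equation*}
    \langle(I-H)z,z\rangle=t^2\big(1-\langle Hu,u\rangle\big)\leq1-r.
  \end{equation*}
  Thus, if $h_1,\dots,h_m$ are the eigenvalues of $H$, the cone lies in an ellipsoid in $\C^m=\R^{2m}$ with the semi-axes $\sqrt{(1-r)/(1-h_j)}$, each occurring twice. Comparing volumes gives
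  \begin{equation}\label{eq:product}
    \Prob(\Omega)\leq\prod_{j=1}^m\frac{1-r}{1-h_j}.
  \end{equation}
  The claim follows from $1-r\leq\e^{-r}$ and
  \begin{equation*}
    -\log(1-h)=\sum_{k\geq1}\frac{h^k}{k}\leq h+\frac{h^2}{2(1-|h|)}\leq h+h^2,\qquad|h|\leq\tfrac12.\qedhere
  \end{equation*}
\end{proof}

\begin{theo}\label{thm:main}
  Let $\A\neq0$ and let $x\in\C^{n_1}$ and $y\in\C^{n_2}$ be independent, uniformly distributed unit vectors. Then for all $\eps>0$
  \begin{equation}\label{eq:square}
    \Prob\Big(\dH\big(\sigma(M_{x,y}),\sigma(\E M)\big)>\eps\Big)\leq13\exp\left(-\frac{\eps^2n_0}{36\norm{\A}^2}\right).
  \end{equation}
  Moreover, \eqref{eq:JVW} holds for all $\eps>0$ with $\beta=1/324$, even with $13$ in place of $32$.
\end{theo}

\begin{proof}
  Dividing $\A$ and $\eps$ by $\norm{\A}$, we may assume $\norm{\A}=1$. Then the four blocks have norm at most $1$, and $a,b,c,d,\alpha,\delta$ have modulus at most $1$. By Lemma~\ref{lem:entries} the Hausdorff distance never exceeds $3$, so for both assertions it suffices to consider $s\coloneqq\eps/3\leq1$. By the same lemma and $|z|\leq|\Re z|+|\Im z|$, the distance can exceed $\eps=2s+s$ only if one of the ten events
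  \begin{equation*}
    \Re\big(\omega(a-\alpha)\big)>s,\qquad\Re\big(\omega(d-\delta)\big)>s,\qquad|b|>s,\qquad|c|>s
  \end{equation*}
  occurs, where $\omega\in\{1,-1,\iu,-\iu\}$.

  For the entry $a$ take $H=\frac s4(\omega A+\overline{\omega}A^*)$. Then $\norm{H}\leq\frac s2\leq\frac12$ and
  \begin{equation*}
    \langle Hx,x\rangle-\frac{\trace(H)}{n_1}=\frac s2\,\Re\big(\omega(a-\alpha)\big).
  \end{equation*}
  Lemma~\ref{lem:volume} with $r=\trace(H)/n_1+s^2/2$ yields
  \begin{equation*}
    \Prob\Big(\Re\big(\omega(a-\alpha)\big)>s\Big)\leq\exp\left(\trace(H^2)-\frac{n_1s^2}{2}\right)\leq\e^{-n_1s^2/4}.
  \end{equation*}

  For the entry $b$ fix $y$ and take $H=\frac12(By)(By)^*$, so that $\langle Hx,x\rangle=\frac12|b|^2$. This matrix has rank at most one and norm at most $\frac12$, whence $\trace(H+H^2)\leq\frac34$. Applying Lemma~\ref{lem:volume} with $r=s^2/2$ and averaging over $y$ yields
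  \begin{equation*}
    \Prob(|b|>s)\leq\e^{3/4}\e^{-n_1s^2/2}.
  \end{equation*}

  Exchanging the roles of $x$ and $y$ gives the same bounds for $d$ and $c$, with $n_2$ in place of $n_1$. The ten probabilities thus add up to at most
  \begin{equation*}
    \big(8+2\e^{3/4}\big)\e^{-n_0s^2/4}\leq13\,\e^{-n_0s^2/4}\leq13\,\e^{-n_0s^4/4}.
  \end{equation*}
  Since $s^2/4=\eps^2/36$ and $s^4/4=\eps^4/324$, both assertions follow.
\end{proof}

\begin{remark}
  Lemma~\ref{lem:volume} is a tail bound of Hanson--Wright type \cite{HansonWright}, and we do not claim the inequality itself as new. For multiples of orthogonal projections in real space, Dasgupta and Gupta \cite{DasguptaGupta} reach the counterpart of \eqref{eq:product} by writing $u$ as a normalized Gaussian vector and estimating exponential moments. Related bounds for complex Gaussian vectors are used in the study of numerical ranges in \cite[Section 2.5]{ChenUrschel}. The ellipsoid gives \eqref{eq:product} directly. Likewise, Lemma~\ref{lem:entries} is an elementary estimate in the spirit of Brauer's ovals of Cassini \cite{Brauer}.
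\end{remark}

\begin{remark}
  The gain from $\eps^4$ to $\eps^2$ is due to Lemma~\ref{lem:entries}, which uses that $\E M$ is diagonal. The estimate \cite[Lemma 5.3]{JacobVorbergWyss} applies to arbitrary pairs of $2\times2$ matrices and for that reason loses a square root. For the sampling method, \eqref{eq:square} and a union bound have the following consequence: if $N$ pairs $(x,y)$ are drawn and $0<\eta<1$, then with probability at least $1-\eta$ every computed point lies within
  \begin{equation*}
    6\norm{\A}\sqrt{\frac{\log(13N/\eta)}{n_0}}
  \end{equation*}
  of $\alpha$ or of $\delta$.
\end{remark}

\begin{example}
  To see that the power $\eps^2$ is optimal, let $n_1=n_2=m\geq2$ and
  \begin{equation*}
    \A=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
  \end{equation*}
  Then $\norm{\A}=1$, $\E M=0$ and $\sigma(M_{x,y})=\{\pm|\langle x,y\rangle|\}$, so the Hausdorff distance equals $|\langle x,y\rangle|$. Its law is classical. By unitary invariance we may take $y$ to be the first standard basis vector. Write $x=g/\norm{g}$ with a standard complex Gaussian vector $g$, so that the $\xi_j\coloneqq|g_j|^2$ are independent and exponentially distributed with mean $1$. For $0<\eps^2\leq\frac12$ and $\kappa\coloneqq\eps^2/(1-\eps^2)$ we get
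  \begin{align*}
    \Prob\big(|\langle x,y\rangle|>\eps\big)&=\Prob\big(\xi_1>\kappa(\xi_2+\dots+\xi_m)\big)=\E\,\e^{-\kappa(\xi_2+\dots+\xi_m)}\\
    &=(1+\kappa)^{-(m-1)}=(1-\eps^2)^{m-1}\geq\e^{-2m\eps^2}.
  \end{align*}
  Hence the right-hand side of \eqref{eq:square} cannot be replaced by $K\exp(-\gamma\eps^pn_0/\norm{\A}^p)$ with $p<2$ and absolute constants $K,\gamma>0$. Indeed, fixing $\eps$ so small that $\gamma\eps^p>2\eps^2$ and letting $m\to\infty$ would give a contradiction.
\end{example}

\begin{thebibliography}{10}

\bibitem{Ball}
K.~Ball.
\newblock An elementary introduction to modern convex geometry.
\newblock In {\em Flavors of Geometry}, volume~31 of {\em MSRI Publications}, pages 1--58. Cambridge University Press, Cambridge, 1997.

\bibitem{Brauer}
A.~Brauer.
\newblock Limits for the characteristic roots of a matrix. {II}.
\newblock {\em Duke Math. J.}, 14:21--26, 1947.

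\bibitem{ChenUrschel}
C.~Chen and J.~Urschel.
\newblock Estimating the numerical range with a {K}rylov subspace.
\newblock arXiv:2411.19165, 2024.

\bibitem{DasguptaGupta}
S.~Dasgupta and A.~Gupta.
\newblock An elementary proof of a theorem of {J}ohnson and {L}indenstrauss.
\newblock {\em Random Structures Algorithms}, 22(1):60--65, 2003.

\bibitem{GallaySerre}
T.~Gallay and D.~Serre.
\newblock The numerical measure of a complex matrix.
\newblock arXiv:1009.1522, 2010.

\bibitem{HansonWright}
D.~L. Hanson and F.~T. Wright.
\newblock A bound on tail probabilities for quadratic forms in independent random variables.
\newblock {\em Ann. Math. Statist.}, 42:1079--1083, 1971.

\bibitem{JacobVorbergWyss}
B.~Jacob, L.~Vorberg, and C.~Wyss.
\newblock Computing the quadratic numerical range.
\newblock arXiv:2305.16079, 2023.
\newblock Numbering and comparisons refer to the version of May 2023.

\bibitem{LangerTretter}
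H.~Langer and C.~Tretter.
\newblock Spectral decomposition of some nonselfadjoint block operator matrices.
\newblock {\em J. Operator Theory}, 39(2):339--359, 1998.

\bibitem{LiechtiTretter}
M.~Liechti and C.~Tretter.
\newblock Holes in the quadratic numerical range ({QNR}).
\newblock arXiv:2612.32526, 2026.

\bibitem{MilmanSchechtman}
V.~D. Milman and G.~Schechtman.
\newblock {\em Asymptotic theory of finite-dimensional normed spaces}, volume 1200 of {\em Lecture Notes in Mathematics}.
\newblock Springer-Verlag, Berlin, 1986.

\bibitem{Tkocz}
T.~Tkocz.
\newblock An upper bound for spherical caps.
\newblock {\em Amer. Math. Monthly}, 119(7):606--607, 2012.

\bibitem{Tretter}
C.~Tretter.
\newblock {\em Spectral theory of block operator matrices and applications}.
\newblock Imperial College Press, London, 2008.

\end{thebibliography}

\end{document}
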